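# Stability of Slow-Fast Dynamics at a Simple Zero Eigenvalue: Non-Periodic Inputs Can Succeed Where Periodic Ones Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonlinear systems with a common equilibrium, a slow input that may jump, and a bounded scalar fast input of zero average that enters affinely, as in fast switching between two modes. The linearized average system may have a simple zero eigenvalue, its other eigenvalues being stable. We determine, up to one borderline case, when a single fast input gives exponential stability at all sufficiently high speeds $1/\varepsilon$. The answer depends on the signs of "fractional brackets" $\beta_\nu$, $0\le\nu\le2$. Every fast input has an order $\nu$, independent of the system, and it fails if $\beta_\nu>0$. Periodic inputs have order $2$. Conversely, suppose that for one $\nu\in(0,2)$ we have $\beta_\nu<0$ wherever the zero eigenvalue occurs. Then an explicit quasi-periodic switching signal gives local exponential stability with a rate proportional to $\varepsilon^\nu$, provided the slow input varies little enough. Stability is semi-global under an additional Lyapunov condition on the average. A four-dimensional example is stabilized in this way although every periodic fast input, of any mean, fails.

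## 1. Introduction

This paper concerns the system
$$\dot x(t)=f_{\rm av}(x(t),u_s(t))+u_f(t/\varepsilon)\,g(x(t),u_s(t)),\tag{1}$$
with state $x\in\mathbb R^n$, slow input $u_s\in\mathbb R^m$, scalar fast input $u_f$ of zero average, and small parameter $\varepsilon>0$. Fast switching between two modes with a well-defined duty ratio always has this form. Suppose that the average system $\dot x=f_{\rm av}(x,u_s)$ is exponentially stable for each frozen $u_s$, with a suitable Lyapunov function, and that $u_s$ has small total variation per unit time. Then (1) is semi-globally exponentially stable for small $\varepsilon$. For a wider class of systems, Liberzon and Shim (2024) proved this for periodic $u_f$, and Tran, Liberzon and Shim (2026) proved it for any $u_f$ with a general average.

So non-periodicity does no harm. We ask whether it can help: *can a non-periodic fast input stabilize, at all high speeds, a system that no periodic fast input stabilizes?* We study the simplest situation beyond the results above, in which the linearized average has a simple zero eigenvalue. Three lines of work bear on the question (see also Table 1).

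- Vibrational control (Bellman, Bentsman and Meerkov, 1985) stabilizes by oscillations whose amplitude grows with their frequency. In (1) the amplitude is fixed.
- The closest results are those of Monmarché, Schreiber and Strickler (2024, Propositions 1 and 2). For fast switching between two Metzler matrices, they show that the correction to the averaged Lyapunov exponent has order $\varepsilon^2$ for periodic switching and order $\varepsilon$ for Markov switching. The two coefficients are positive multiples of our $\beta_2$ and $\beta_1$.
- For modulation of small amplitude, threshold shifts have long been expressed through the power spectrum (Lücke and Schank, 1985). Power-law correlations are known to produce fractional powers of a generator in Green–Kubo formulas (Hairer and Li, 2022, equation (1.6)). Both mechanisms appear below.

**Table 1.** Related results.

| Work | Frozen average | Fast input | Slow input | Conclusion |
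|---|---|---|---|---|
| Liberzon and Shim (2024) | exponentially stable | periodic | may jump | semi-global exponential stability |
| Monmarché et al. (2024) | linear, irreducible Metzler | periodic or Markov switching | none | expansion of the exponent |
| Tran et al. (2026) | exponentially stable | has a general average | may jump | semi-global exponential stability |
| This paper | simple zero eigenvalue allowed | scalar, has a general average | may jump | stabilizability decided up to a borderline case |

The expansions just mentioned treat a prescribed type of input. Our criterion covers all bounded scalar inputs with zero general average, without any assumption of stationarity or of a convergence rate. We first obtain a second-order averaging formula for all such inputs (Theorem 1). We deduce that each input, however irregular, is subject to the same obstruction as some pure power law (Theorem 2). We then construct switching signals that realize the power laws and tolerate a jumping slow input (Theorem 3). To our knowledge, the resulting criterion (Corollary 1) is new.

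*Notations:* $|\cdot|$ and $\|\cdot\|$ are the Euclidean and induced norms, and $[A,B]=AB-BA$. We write $\mathbb H$ for the open right half-plane. Functions of a matrix with spectrum in $\mathbb H$ are defined by Cauchy's formula, with principal branches for powers. The constant $C$ may change from line to line.

## 2. Main Results

**Assumption 1 (System).** We have $n\ge2$. The maps $f_{\rm av},g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are $C^\infty$ and vanish at $x=0$. Their Jacobians in $x$ at $(0,p)$ are denoted by $A(p)$ and $B(p)$.

**Assumption 2 (Fast input).** The function $u_f$ is bounded and measurable. There is a bounded convergence function $\sigma$, with $\sigma(T)\to0$ as $T\to\infty$, such that
$$\Big|\int_t^{t+T}u_f(r)\,dr\Big|\le T\sigma(T),\qquad t\ge0,\ T>0.\tag{2}$$

**Assumption 3 (Average system).** The set $\Gamma\subset\mathbb R^m$ is compact and convex. For each $p\in\Gamma$, either $A(p)$ is Hurwitz, or it has an algebraically simple zero eigenvalue and all its other eigenvalues have negative real part. The set $\Gamma_0$ of values of the second kind, called *critical*, is nonempty.

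**Assumption 4 (Slow input).** The function $u_s$ is càdlàg with values in $\Gamma$. Its total variation, jumps included, satisfies
$$\int_{t_1}^{t_2}\|du_s\|\le\mu(t_2-t_1)+\alpha,\qquad 0\le t_1\le t_2.\tag{3}$$

The set $\Gamma_0$ is compact. Near each of its points, the zero eigenvalue continues as a simple real eigenvalue $a(p)$, and $a\le0$ on $\Gamma$. There is locally a smooth invertible matrix $P(p)$ such that
$$P^{-1}AP=aI+\begin{pmatrix}0&0\\0&-D\end{pmatrix},\qquad P^{-1}BP=\begin{pmatrix}b_0&b_1^\top\\b_2&B_3\end{pmatrix},\tag{4}$$
where $b_0$ is a scalar and $D$ has spectrum in $\mathbb H$.

**Definition 1 (Fractional bracket).** For $0\le\nu\le2$, let
$$\beta_\nu(p):=b_1^\top D^{\nu-1}b_2.\tag{5}$$

This real number is independent of the choice of $P$ and continuous in $(\nu,p)$. The name comes from the fact that $2\beta_2$ is the upper left entry of $P^{-1}[B,[B,A]]P$.

To describe the input, consider the measures $\frac1{2\pi T}\big|\int_0^Tu_f(t)e^{-i\xi t}dt\big|^2d\xi$ on $\mathbb R$. Their masses are at most $\sup|u_f|^2$. Hence they converge along some sequence $T_j\to\infty$ to a finite measure $S$, when tested on continuous functions vanishing at infinity. We fix any such sequence. For a periodic input, $S$ is the usual power spectrum.

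**Definition 2 (Order of a fast input).** Set
$$N(\zeta):=\int_{\mathbb R}\frac{\zeta^2}{\zeta^2+\xi^2}\,dS(\xi)\quad(\zeta\in\mathbb H),\qquad \nu(u_f):=\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log\varepsilon},\tag{6}$$
with $\nu(u_f):=2$ if $S=0$.

Since $\varepsilon^2N(1)\le N(\varepsilon)\le N(1)$ for $\varepsilon\le1$, the order lies in $[0,2]$. Our first result concerns the frozen linearization
$$\dot x=\big(A(p)+u_f(t/\varepsilon)B(p)\big)x,\tag{7}$$
whose transition matrix from time $0$ is denoted by $\Phi(t)$.

**Theorem 1 (Second-order general averaging).** *Let Assumptions 1–3 hold and let $p\in\Gamma_0$. There are a constant $C$ and a function $\bar w(\varepsilon)\to0$ such that, for small $\varepsilon$, every limit point $\lambda$ of $(\varepsilon T_j)^{-1}\log\|\Phi(\varepsilon T_j)\|$ satisfies*
$$\big|\lambda-b_1^\top D^{-1}N(\varepsilon D)\,b_2\big|\le C\bar w(\varepsilon)N(\varepsilon).\tag{8}$$

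We call the origin *locally exponentially stable* (LES) with rate $\lambda>0$ if, for some $\rho$, the bound $|x(t)|\le\rho e^{-\lambda t}|x(0)|$ holds for all $t\ge0$ and all small $x(0)$.

**Theorem 2 (Obstruction).** *Let Assumptions 1–3 hold, let $\nu=\nu(u_f)$, and consider (1) with $u_s\equiv p\in\Gamma_0$.*

*(a) If $\beta_\nu(p)>0$, there are arbitrarily small $\varepsilon$ for which the origin is not LES.*

*(b) If the origin is LES with rate $c\varepsilon^k$ for all small $\varepsilon$, where $c>0$, then $k\ge\nu$.*

*(c) If $\sigma(T)=O(T^{-k})$ with $0<k\le1$, then $\nu\ge2k$.*

*(d) If $u_f$ has a bounded primitive, in particular if it is periodic, then $\nu=2$. If also $\beta_2(p)>0$, the origin fails to be LES for every sufficiently small $\varepsilon$.*

For the semi-global statement we use the Lyapunov hypothesis of Tran et al. (2026), with the dissipation weakened from quadratic to quartic near the origin.

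**Assumption 5 (Lyapunov function).** There are a $C^1$ function $V$ and constants $c_1,\dots,c_5>0$ such that, on $\mathbb R^n\times\Gamma$,
$$\begin{gathered}c_1|x|^2\le V\le c_2|x|^2,\qquad \partial_xV\,f_{\rm av}\le-c_3\min\{|x|^2,|x|^4\},\\ |\partial_pV|\le c_4|x|^2,\qquad|\partial_xV|\le c_5|x|.\end{gathered}\tag{9}$$

A signal is called quasi-periodic if it is a function, possibly discontinuous, of finitely many uniformly rotating angles.

**Theorem 3 (Stabilization).** *Let Assumptions 1 and 3 hold. Suppose that, for some $\nu\in(0,2)$, we have $\beta_\nu(p)<0$ for all $p\in\Gamma_0$. Given $u_-<0<u_+$, there exist $c>0$ and a quasi-periodic switching signal $u_f$ with values in $\{u_-,u_+\}$, positive dwell time, and $\sigma(T)=O(T^{-\nu/2})$, such that the following holds. Fix $\alpha\ge0$, and let $u_s$ satisfy Assumption 4 with $\mu=c\,\varepsilon^{\max\{\nu,1\}}$.*

*(a) For every sufficiently small $\varepsilon$ there exist $\rho,R>0$ such that the solutions of (1) with $|x(t_0)|\le R$ satisfy*
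$$|x(t)|\le\rho\,e^{-c\varepsilon^\nu(t-t_0)}|x(t_0)|,\qquad t\ge t_0\ge0.\tag{10}$$
*If (1) is linear in $x$, this holds for all initial states.*

*(b) If Assumption 5 also holds, then any $R>0$ may be prescribed, and (10) holds for $0<\varepsilon<\varepsilon^\star(R,\alpha)$.*

*The constants do not depend on $u_s$ or $t_0$. If $\nu\ge1$, then $\rho$ does not depend on $\varepsilon$.*

**Corollary 1 (Criterion).** *Under Assumptions 1 and 3, let*
$$\beta^\star:=\min_{0\le\nu\le2}\ \max_{p\in\Gamma_0}\ \beta_\nu(p).$$
*If $\beta^\star<0$, some input satisfying Assumption 2 makes the origin LES for all frozen values in $\Gamma$ and all sufficiently small $\varepsilon$. If $\beta^\star>0$, no such input does.*

*Proof.* If $\beta^\star<0$, continuity gives a suitable $\nu$ in the open interval $(0,2)$, and Theorem 3 applies. If $\beta^\star>0$, then for any input there is $p\in\Gamma_0$ with $\beta_{\nu(u_f)}(p)>0$, and Theorem 2(a) applies. ∎

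**Remark 1.** When a periodic input is sped up, all its frequencies move beyond the time scales of the plant. A non-periodic input can carry a little power at arbitrarily low frequencies, so that at every speed some of it acts at those time scales. Corollary 1 says that, outside the borderline case $\beta^\star=0$, no way of distributing this power stabilizes a system that a power law cannot.

## 3. Proofs of the Theorems

We first derive a change of coordinates shared by all the proofs. Theorems 1 and 2 come next. Theorem 3 is then proved in three steps: construction of the input, local stability, and semi-global stability.

### 3.1 Change of Coordinates

Freeze $p$ in the domain of (4), and introduce the filters
$$\dot w=-w+u_f(t/\varepsilon),\qquad\dot\eta=-D\eta+w\,(I-D)b_2.\tag{11}$$
The first is the filter of general averaging (Khalil, 2002, Section 10.6; Tran et al., 2026). We combine it with the exponential transformation usual in vibrational control. If $x$ solves (7), then $\bar x=e^{-wB}x$ solves
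$$\dot{\bar x}=\big(e^{-wB}Ae^{wB}+wB\big)\bar x=\Big(A+w(B+[A,B])+\tfrac{w^2}2[B,[B,A]]+O(|w|^3)\Big)\bar x.$$
By (4), the coordinates $(z,y)=P^{-1}\bar x\in\mathbb R\times\mathbb R^{n-1}$ satisfy
$$\begin{aligned}\dot z&=\big(a+b_0w+w^2b_1^\top Db_2+O(|w|^3)\big)z+\big(w\,b_1^\top(I+D)+O(w^2)\big)y,\\ \dot y&=\big(w(I-D)b_2+O(w^2)\big)z+\big(aI-D+O(|w|)\big)y.\end{aligned}\tag{12}$$
Define
$$q:=w^2b_1^\top Db_2+w\,b_1^\top(I+D)\eta,\qquad\ell:=b_0w+q.\tag{13}$$

The function $q$ is quadratic in the input of the filters. Since $\operatorname{Re}(i\omega I+D)^{-1}=D(\omega^2I+D^2)^{-1}$, its Fourier symbol is
$$K(\omega):=\frac{b_1^\top Db_2+b_1^\top(I-D^2)D(\omega^2I+D^2)^{-1}b_2}{1+\omega^2}=b_1^\top D(\omega^2I+D^2)^{-1}b_2.\tag{14}$$
We use this in two ways. For the input $\cos\omega t$, the steady-state mean of $q$ is $K(\omega)/2$. For a bounded, compactly supported input $v$ applied from rest, Plancherel's theorem gives $\int q\,dt=\frac1{2\pi}\int K|\hat v|^2d\omega$.

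### 3.2 Proof of Theorem 1

Here $a=0$. Start (11) from rest at $t=0$ and let $\bar w(\varepsilon):=\sup_t|w(t)|$. Integration by parts and (2) give
$$\bar w(\varepsilon)\le\sup_{r>0}re^{-r}\sigma(r/\varepsilon)+\int_0^\infty re^{-r}\sigma(r/\varepsilon)\,dr\longrightarrow0\quad\text{as }\varepsilon\to0.\tag{15}$$
If $\bar w=0$, then $u_f=0$ almost everywhere and both sides of (8) vanish. Assume $\bar w>0$.

Take a solution with $z(0)=1$ and $|y(0)|\le\bar w$, and let $Y=y/z$. As long as $|Y|\le1$, (12) gives
$$\dot Y=-DY+w(I-D)b_2+O(w^2+|w||Y|).$$
Since $-D$ is Hurwitz, we get $\sup|Y|\le C\bar w+C\bar w\sup|Y|$ on that interval. Thus, for small $\varepsilon$, we have $|Y|\le C\bar w$ for all time, and the remainder above is $O(\bar w|w|)$. Subtract the equation for $\eta$. Young's convolution inequality and the Cauchy–Schwarz inequality then yield
$$\int_0^T|w||Y-\eta|\,dt\le C+C\bar w\int_0^Tw^2dt.$$
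The first equation of (12) reads $\dot z/z=\ell+O(\bar ww^2+|w||Y-\eta|)$. Hence
$$\Big|\log|x(T)|-\int_0^T\ell\,dt\Big|\le C+C\bar w\int_0^Tw^2dt.$$
The initial states considered span $\mathbb R^n$. So the same bound holds for $\log\|\Phi(T)\|$, with an additive constant that may depend on $\varepsilon$ but not on $T$.

It remains to compute time averages along $T=\varepsilon T_j$. The average of $w=u_f(\cdot/\varepsilon)-\dot w$ tends to zero. If the input is switched off at time $T$, then $w$ and $\eta$ decay exponentially afterwards, so the integrals of $q$ and $w^2$ over $[T,\infty)$ are bounded uniformly in $T$. Plancherel's theorem, the substitution $\xi=\varepsilon\omega$, and the definition of $S$ therefore give
$$\frac1T\int_0^Tw^2dt\to N(\varepsilon),\qquad\frac1T\int_0^Tq\,dt\to\int K(\xi/\varepsilon)\,dS(\xi)=b_1^\top D^{-1}N(\varepsilon D)b_2.\tag{16}$$
This proves (8). ∎

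### 3.3 Proof of Theorem 2

If the origin is LES with rate $\lambda_0$, differentiation with respect to $x(0)$ gives $\|\Phi(t)\|\le\rho e^{-\lambda_0t}$. Every $\lambda$ in Theorem 1 is then at most $-\lambda_0$. If $S=0$, then $\lambda=0$ for all small $\varepsilon$ and all four claims follow. Assume $S\ne0$, and write
$$Q(\varepsilon):=b_1^\top D^{-1}N(\varepsilon D)b_2.$$
For $\zeta$ in a compact subset of $\mathbb H$ and real $\omega$, we have $|\zeta^2+\omega^2|\ge(1+\omega^2)/C$. With Cauchy's formula, this gives
$$|N(\varepsilon\zeta)|\le CN(\varepsilon),\qquad|Q(\varepsilon)|\le CN(\varepsilon).\tag{17}$$

*(b)* By (8) and (17), $c\varepsilon^k\le CN(\varepsilon)$, so $\nu\le k$.

*(c)* By (16) and (15), $N(\varepsilon)\le\bar w(\varepsilon)^2\le C\varepsilon^{2k}$.

*(d)* Part (c) applies with $k=1$. By monotone convergence, $N_2:=\int\xi^{-2}dS=\lim\varepsilon^{-2}N(\varepsilon)$ is finite and positive. By dominated convergence, $\varepsilon^{-2}N(\varepsilon\zeta)\to N_2\zeta^2$ locally uniformly on $\mathbb H$. Hence $\lambda=\varepsilon^2(N_2\beta_2(p)+o(1))$, which proves the claim.

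*(a)* The function $N$ need not behave like a power. We recover a power by averaging over $\varepsilon$ with weights tuned to the critical exponent, in the manner of Patterson (1976).

For each $\tau>0$,
$$\int_0^1\varepsilon^{-\nu+\tau}N(\varepsilon)\frac{d\varepsilon}\varepsilon<\infty,\qquad\int_0^1\varepsilon^{-\nu-\tau}N(\varepsilon)\frac{d\varepsilon}\varepsilon=\infty.$$
The first statement holds because $N(\varepsilon)\le C\varepsilon^{\nu-\tau/2}$. For the second, take $\varepsilon_i\to0$ with $N(\varepsilon_i)\ge\varepsilon_i^{\nu+\tau}$. Since $N$ is nondecreasing, each interval $[\varepsilon_i,2\varepsilon_i]$ contributes at least a fixed positive amount.

By monotone convergence we can therefore choose $R_j$ so large that
$$\phi_j(\varepsilon):=\varepsilon^{-\nu}\min\{\varepsilon^{-1/j},R_j\varepsilon^{1/j}\}\quad\text{satisfies}\quad j\le Z_j:=\int_0^1\phi_jN\,\frac{d\varepsilon}\varepsilon<\infty.$$
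The functions $\phi_j$ are uniformly bounded on compact subsets of $(0,\infty)$. Define
$$F_j(\zeta):=\frac1{Z_j}\int_0^1\phi_j(\varepsilon)N(\varepsilon\zeta)\frac{d\varepsilon}\varepsilon.$$
By (17), these functions are holomorphic and locally uniformly bounded on $\mathbb H$. For real $\zeta>0$, the ratio $\phi_j(\varepsilon/\zeta)/\phi_j(\varepsilon)$ lies between $\zeta^{\nu-1/j}$ and $\zeta^{\nu+1/j}$. Since $Z_j\to\infty$, it follows that
$$F_j(\zeta)=\frac1{Z_j}\int_0^\zeta\phi_j(\varepsilon/\zeta)N(\varepsilon)\frac{d\varepsilon}\varepsilon\longrightarrow\zeta^\nu.$$
By Vitali's theorem, the convergence holds locally uniformly on $\mathbb H$. Thus $F_j(D)\to D^\nu$, and
$$\int_0^1\frac{Q(\varepsilon)}{N(\varepsilon)}\,\frac{\phi_j(\varepsilon)N(\varepsilon)}{Z_j}\,\frac{d\varepsilon}\varepsilon=b_1^\top D^{-1}F_j(D)b_2\longrightarrow\beta_\nu(p).$$

The left side averages the bounded function $Q/N$ against probability measures that concentrate at $\varepsilon=0$. Hence $\limsup_{\varepsilon\to0}Q/N\ge\beta_\nu(p)>0$. By (8), $\lambda>0$ for a sequence of values of $\varepsilon$ tending to zero. ∎

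### 3.4 Proof of Theorem 3: The Input

Cover $\Gamma$ by the interiors of finitely many small closed balls of two kinds, with a common constant $d>0$.

- On a *Hurwitz ball*, there is a constant matrix $P$ such that the symmetric part of $P^{-1}A(p)P$ is at most $-2dI$.
- A *critical ball* is centered in $\Gamma_0$. On it, (4) holds, $y^\top Dy\ge2d|y|^2$, and $\beta_\nu<0$. It is also small enough for the center manifold of Section 3.6 to exist.

The matrix inequalities are arranged by a change of basis obtained from a Lyapunov equation at the center of the ball. All estimates below are uniform over these balls.

For $\zeta\in\mathbb H$ we have $\int_0^\infty\omega^{\nu-1}\zeta(\omega^2+\zeta^2)^{-1}d\omega=\frac{\pi}{2\sin(\pi\nu/2)}\zeta^{\nu-1}$. Applying this to $D$ gives, on the critical balls,
$$\int_0^\infty\omega^\nu K(\omega)\frac{d\omega}\omega=\frac{\pi\beta_\nu(p)}{2\sin(\pi\nu/2)}<0.\tag{18}$$
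Let $\theta=((\sqrt5-1)/2)^{1/J}$ for an integer $J\ge1$, and let $\omega_k=\theta^k/\varepsilon$. The sum $\sum_{k\in\mathbb Z}\omega_k^\nu K(\omega_k)$ differs from the integral (18) divided by $\log(1/\theta)$ by at most the total variation of $\omega^\nu K(\omega)$ on $(0,\infty)$. This variation is bounded uniformly in $p$. We can thus fix $J$ so large that
$$\sum_{k\in\mathbb Z}\omega_k^\nu K(\omega_k)\le-1\qquad\text{for all }\varepsilon>0.\tag{19}$$

Define the Weierstrass-type series
$$v(t):=a_0\sum_{k\ge0}\theta^{k\nu/2}\cos(\theta^kt),\tag{20}$$
with $a_0>0$ so small that $|v|\le\frac12\min\{|u_-|,u_+\}$. The input $u_f$ is its pulse-width modulation. For $j\in\mathbb Z$, it equals $u_+$ on $[j,j+d_j)$ and $u_-$ on $[j+d_j,j+1)$, where
$$d_ju_++(1-d_j)u_-=\int_j^{j+1}v\,dt.$$

The numbers $d_j$ stay in a compact subset of $(0,1)$, so the dwell time is positive. Since $\theta^{2J}+\theta^J=1$, every $\theta^k$ is an integer combination of $1,\theta,\dots,\theta^{2J-1}$. Hence $u_f$ is a function of $2J$ rotating angles and of the fractional part of $t$, and is quasi-periodic.

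The difference $u_f-v$ is bounded and has a bounded primitive. Also $\sum_k\theta^{k\nu/2}\min\{T,2\theta^{-k}\}\le CT^{1-\nu/2}$. So (2) holds with $\sigma(T)\le CT^{-\nu/2}$ for all $T>0$ and all real $t$.

From now on, put $\gamma:=\varepsilon^{\nu/2}$, and let $w,\eta$ be the solutions of (11) that are bounded on $\mathbb R$. They are convolutions of $u_f(\cdot/\varepsilon)$ with exponentially decaying kernels. Arguing as in (15), we get
$$|w|+|\eta|+\|\partial_p\eta\|\le C\gamma,\qquad\Big|\int_t^{t+T}w\Big|+\Big|\int_t^{t+T}\eta\Big|\le C\gamma T^{1-\nu/2}.\tag{21}$$
We use the standard moving average and its corrector,
$$\mathcal M_Lh(t):=\frac1L\int_t^{t+L}h,\qquad\mathcal G_Lh(t):=\frac1L\int_0^L\Big(\int_t^{t+r}h\Big)dr,$$
which satisfy $\frac d{dt}\mathcal G_Lh=\mathcal M_Lh-h$.

**Lemma 1.** *There exist $c_0>0$ and $M\ge1$ such that, for $L=M/\varepsilon$ and small $\varepsilon$, the following bounds hold for all $t$ on the critical balls:*
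$$\mathcal M_L\ell\le-3c_0\gamma^2,\qquad|\mathcal G_L\ell|+|\partial_p\mathcal G_L\ell|\le C\varepsilon^{\nu-1}.$$

*Proof.* Replacing $u_f$ by $v$ changes $w$ and $\eta$ by $O(\varepsilon)$, and hence changes $q$ by $O(\varepsilon\gamma)=o(\gamma^2)$. We have
$$v(t/\varepsilon)=a_0\gamma\sum_{k\ge0}\omega_k^{\nu/2}\cos\omega_kt.$$
The $k$th terms of the resulting $w$ and $\eta$ have amplitudes at most $C\gamma\,\omega_k^{\nu/2}/(1+\omega_k)$. These amplitudes sum to at most $C\gamma$ because $0<\nu<2$. Thus $q$ becomes an absolutely convergent double series.

By (14), its constant part is $\frac12a_0^2\gamma^2\sum_{k\ge0}\omega_k^\nu K(\omega_k)$. The terms of (19) with $k<0$ sum to $O(\varepsilon^{2-\nu})$. So the constant part is at most $(-\frac12a_0^2+o(1))\gamma^2$.

The other terms are sinusoids with frequencies $\omega_j\pm\omega_k\ne0$. Let $\Omega=\varepsilon^{-1/2}$. The terms with $\omega_j$ or $\omega_k$ outside $[1/\Omega,\Omega]$ have total amplitude at most $C\gamma^2\Omega^{-\min\{\nu,2-\nu\}/2}$. The remaining terms have frequencies of modulus at least $(1-\theta)/\Omega$, so they contribute at most $C\gamma^2\Omega/L$ to the moving average. Both contributions are $o(\gamma^2)$.

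By (21), $|\mathcal M_L(b_0w)|\le CM^{-\nu/2}\gamma^2$. Taking $M$ large proves the first bound with $c_0=a_0^2/8$. For the second, (21) bounds the left side by $C(\gamma L^{1-\nu/2}+\gamma^2L)$, which is at most $C\varepsilon^{\nu-1}$. ∎

### 3.5 Proof of Theorem 3: Local Stability

It suffices to prove (10) for piecewise constant slow inputs. Indeed, sample $u_s$ and hold it on finer and finer grids starting at $t_0$. The resulting inputs satisfy (3) with $\alpha+1$ in place of $\alpha$, and converge to $u_s$ outside a countable set. Gronwall's inequality then passes (10) to the limit.

Let $\kappa:=\max\{1,\varepsilon^{\nu-1}\}$. We construct a function $\Lambda(t,p,x)$, for $p\in\Gamma$ and $x\neq0$ in a ball around the origin, with three properties:

- (P1) $\big|\Lambda-\log|x|\big|\le C\kappa$;
- (P2) $|\Lambda(t,p,x)-\Lambda(t,p',x)|\le C\kappa|p-p'|$;
- (P3) $\frac d{dt}\Lambda\le-c_0\gamma^2$ almost everywhere along solutions with frozen $p$.

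Summing over flows and jumps then gives, while the solution stays in that ball,
$$|x(t)|\le|x(t_0)|\exp\Big(-c_0\varepsilon^\nu(t-t_0)+C\kappa\Big(1+\int_{t_0}^t\|du_s\|\Big)\Big).\tag{22}$$
We have $\kappa\mu=c\varepsilon^\nu$. For small $c$, (22) therefore implies (10) with $\rho=e^{C\kappa(1+\alpha)}$.

It is enough to construct such a function $\Lambda_i$ for $p$ in each ball of the cover. If $\{\chi_i\}$ is a Lipschitz partition of unity on $\Gamma$ subordinate to the cover, then
$$\Lambda=\sum_i\chi_i(p)\Lambda_i=\log|x|+\sum_i\chi_i(p)\big(\Lambda_i-\log|x|\big)$$
inherits all three properties.

On a Hurwitz ball, take $\Lambda_i=\log|P^{-1}e^{-wB}x|$. Its derivative along (1) is at most $-2d+C(\gamma+|x|)$ for $|x|\le1$. So (P1)–(P3) hold for $x$ in a ball whose radius is independent of $\varepsilon$.

On a critical ball, consider first the linear system (7), and let $\tilde y=y-\eta z$. Equations (11), (12) and (21) give
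$$\dot z=\big(a+\ell+O(\gamma^3)\big)z+O(\gamma)\tilde y,\qquad\dot{\tilde y}=\big(aI-D+O(\gamma)\big)\tilde y+O(\gamma^2)z.\tag{23}$$
Let $U=|z|+\delta|\tilde y|$ with $0<\delta\le1$. Since $a\le0$,
$$\dot U\le(\ell+C\gamma^3+C\delta\gamma^2)|z|+(C\gamma/\delta-2d)\,\delta|\tilde y|,$$
where $C$ is independent of $\delta$. Recall that $\ell=O(\gamma)$. Fixing $\delta$ small and then taking $\varepsilon$ small, we obtain
$$\dot U\le(\ell+c_0\gamma^2)U.\tag{24}$$

Set $\Lambda_i=\log U+\mathcal G_L\ell$. The linear map $x\mapsto(z,\tilde y)$, its inverse, and its derivative in $p$ are uniformly bounded. Lemma 1 therefore gives (P1), (P2), and $\dot\Lambda_i\le-2c_0\gamma^2$. For a linear system no restriction on $|x|$ is needed on either kind of ball, and (10) is global.

For (1), the nonlinear terms are $O(|x|^2)$ and add at most $C|x|$ to $\dot\Lambda_i$. So (P3) holds for $|x|\le c_0\gamma^2/C$. By (22), solutions starting with $|x(t_0)|\le c_0\gamma^2/(2C\rho)$ never leave this ball. This proves (a).

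### 3.6 Proof of Theorem 3: Semi-Global Stability

Under Assumption 5, we first extend (22) to a ball $|x|\le r_0$ with $r_0$ independent of $\varepsilon$. Only the critical balls need attention. We then show that solutions enter this ball and remain in it.

*Center manifold.* Work in the coordinates $P^{-1}x$. The center manifold theorem with parameters (Carr, 1981) provides a $C^5$ function $\varphi(z,p)$ whose graph $y=\varphi(z,p)$ is locally invariant for $f_{\rm av}(\cdot,p)$ and contains all nearby equilibria. Thus $\varphi(0,p)=0$. The tangent line at the origin is invariant under (4), so $\partial_z\varphi(0,p)=0$.

Write the average dynamics on this graph as $\dot z=\psi(z,p)z$, so that $\psi(0,p)=a$. Let $\bar V(z)$ be the restriction of $V$ to the graph. For small $z\ne0$, (9) gives $\bar V>0=\bar V(0)$, $|\bar V'|\le C|z|$, and $z\bar V'\psi\le-z^4/C$. Hence $\bar V'$ does not vanish, and it has the sign of $z$. It follows that, for some $c'>0$,
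$$\psi(z,p)\le-c'z^2.\tag{25}$$

*Nonlinear coordinates.* Let $\Psi_w$ be the time-$w$ flow of $g(\cdot,p)$, and put $x=\Psi_w(\bar x)$. Then
$$\dot{\bar x}=\big(\partial_x\Psi_w(\bar x)\big)^{-1}(f_{\rm av}+wg)(\Psi_w(\bar x),p).$$
This field equals $f_{\rm av}$ when $w=0$, and its linear part is that of Section 3.1. Pass to the coordinates $P^{-1}\bar x$ and subtract $\varphi(z,p)$ from the second component. Call the result $(z,y)$, and again let $\tilde y=y-\eta z$. The linear part is still (12), and the field is $C^4$ in $(z,y,w)$.

The nonlinear part of $\dot y$ vanishes when $y=0$ and $w=0$, so it is $O(|x||y|+\gamma|x|^2)$. Let $E(z,y,w)$ be the nonlinear part of $\dot z$. It differs from $E(z,\eta z,w)$ by $O(|x||\tilde y|)$. Moreover, $E(z,\eta z,w)$ is $z^2$ times a $C^2$ function of $(z,\eta,w)$. Expanding that function in $(\eta,w)$ gives
$$E(z,\eta z,w)=(\psi-a)z+hz^2+O(\gamma|z|^3+\gamma^2z^2),$$
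where $h=h_0(p)w+h_1(p)^\top\eta$ with $C^1$ coefficients. Thus (23) is replaced by
$$\begin{aligned}\dot z&=\big(\psi+\ell+hz+O(\gamma^3+\gamma z^2)\big)z+O(\gamma+|x|)\tilde y,\\ \dot{\tilde y}&=\big(aI-D+O(\gamma+|x|)\big)\tilde y+O(\gamma^2+\gamma|z|)z.\end{aligned}$$

The term $hz$ is comparable to $\gamma^2+z^2$ when $|z|$ is of order $\gamma$, so it must be averaged. Let $L_0=\delta^{-2/\nu}$ and $H=\mathcal G_{L_0}h$. By (21),
$$|\mathcal M_{L_0}h|\le C\delta\gamma,\qquad|H|+|\partial_pH|\le C_\delta\gamma,$$
where a subscript $\delta$ marks dependence on $\delta$. For small $\varepsilon$, the variable $\tilde z=z+Hz^2$ satisfies
$$\dot{\tilde z}=\Big((1+O_\delta(\gamma))\psi+\ell+z\mathcal M_{L_0}h+O_\delta(\gamma^3+\gamma z^2)\Big)\tilde z+O(\gamma+|x|)\tilde y.$$
Now let $U=|\tilde z|+\delta|\tilde y|$. For $|x|\le r_0$, (25) gives
$$\begin{aligned}\dot U\le{}&\Big(\ell-\tfrac{c'}2z^2+C\delta(\gamma^2+\gamma|z|)+C_\delta(\gamma^3+\gamma z^2)\Big)|\tilde z|\\&+\Big(\frac{C(\gamma+r_0)}\delta-2d\Big)\delta|\tilde y|.\end{aligned}$$

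Use $2\gamma|z|\le\gamma^2+z^2$, and choose $\delta$, then $r_0$, then $\varepsilon$ small. This recovers (24). The quantity $U$ is comparable to $|x|$, and the derivative of $(\tilde z,\tilde y)$ in $p$ is $O(|x|)$. Hence $\Lambda_i=\log U+\mathcal G_L\ell$ satisfies (P1)–(P3), and (22) holds on $|x|\le r_0$.

*Entering the ball.* Fix $0<r_1<R_1$, and let
$$W=\log V\big(x-wg(x,p),p\big).$$
For $|x|\le R_1$ and frozen $p$, the variable $\hat x=x-wg(x,p)$ satisfies $\dot{\hat x}=f_{\rm av}(\hat x,p)+O(\gamma|x|)$. For small $\varepsilon$, (9) therefore gives, on $r_1\le|x|\le R_1$,
$$\big|W-2\log|x|\big|\le C_0,\qquad|\partial_pW|\le c_4/c_1+1,\qquad\dot W\le-3c_*.$$
Here $C_0$ depends only on $c_1$ and $c_2$, and $c_*>0$ is independent of $\varepsilon$. Since $\mu\to0$ with $\varepsilon$, on every interval $[t_1,t_2]$ spent in this annulus we have
$$|x(t_2)|\le\rho_0e^{-c_*(t_2-t_1)}|x(t_1)|,\qquad\rho_0:=e^{C_0+(c_4/c_1+1)\alpha/2}.\tag{26}$$

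The constant $\rho_0$ does not depend on the annulus. We may assume $R\ge r_0$, and take $R_1=2\rho_0R$ and $r_1=r_0/\rho_0$. A solution with $|x(t_0)|\le R$ then never reaches $|x|=R_1$, and it obeys (26) until it first satisfies $|x|\le r_1$. By (26), it stays in $|x|\le r_0$ from then on, so (22) applies. Concatenating the two estimates proves (b). ∎

## 4. Illustration: A System That Needs Non-Periodic Switching

Let $\Gamma=[p_-,p_+]\subset(\frac32,\frac72)$, and consider
$$\begin{gathered}\dot x_1=-x_1^3+u_f\big((u_s^2-\tfrac14)x_2-2u_sx_3+x_4\big),\\ \dot x_2=-x_2+u_fx_1,\qquad\dot x_3=-4x_3+u_fx_1,\qquad\dot x_4=-16x_4+u_fx_1.\end{gathered}\tag{27}$$
For $u_f=\pm1$ this is a switched system with two modes. Assumption 5 holds with $V=|x|^2$. Every $p\in\Gamma$ is critical, with
$$D=\operatorname{diag}(1,4,16),\qquad b_1=(p^2-\tfrac14,\,-2p,\,1)^\top,\qquad b_2=(1,1,1)^\top.$$
Therefore
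$$\beta_\nu(p)=\big(4^{\nu-1}-p\big)^2-\tfrac14.$$
In particular, $\beta_0$, $\beta_1$ and $\beta_2$ are all positive on $\Gamma$.

*Every periodic input fails.* Freeze $p$, and take any bounded periodic input, with period $T$ and mean $\bar u$. If $\bar u=0$, Theorem 2(d) applies. If $\bar u\ne0$, the equation
$$\lambda=\bar u^2\,b_1^\top(\lambda I+D)^{-1}b_2$$
has a positive root, because its right side equals $\bar u^2\beta_0>0$ at $\lambda=0$ and tends to zero at infinity. This root is an eigenvalue of $A+\bar uB$. The monodromy matrix $I+\varepsilon T(A+\bar uB)+O(\varepsilon^2)$ then has an eigenvalue outside the unit circle. In both cases the origin fails to be LES for every sufficiently small $\varepsilon$. The same computation shows that no convex combination of the two modes is exponentially stable.

*A quasi-periodic input succeeds.* If $p_+-p_-<1$, Theorem 3(b) applies to every $\nu$ with
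$$p_+-\tfrac12<4^{\nu-1}<p_-+\tfrac12.$$
For instance, take $\Gamma=[\frac74,\frac94]$ and $\nu=\frac32$. One $\pm1$ switching signal then makes (27) semi-globally exponentially stable with rate $c\varepsilon^{3/2}$, for all slow inputs with $\mu=c\varepsilon^{3/2}$.

*The range of exponents is sharp.* By Theorem 2(a), any input satisfying Assumption 2 that stabilizes all frozen values at all high speeds has an order $\nu$ with
$$p_+-\tfrac12\le4^{\nu-1}\le p_-+\tfrac12.$$
By Theorem 2(b), no such input achieves a rate $c\varepsilon^k$ with $k<1+\log_4(p_+-\frac12)$. By Theorem 2(c), its convergence function cannot be $O(T^{-k})$ with $2k>1+\log_4(p_-+\frac12)$. A stabilizing input must therefore average out more slowly than a periodic one. Finally, if $p_+-p_->1$, then each frozen value can be stabilized separately, but no input satisfying Assumption 2 stabilizes all of them at all high speeds.

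**Remark 2.** Dimension four is the least in which $\beta_0(p)$ and $\beta_2(p)$ can be positive while some $\beta_\nu(p)$ is negative. For $n\le3$, the function $\nu\mapsto\beta_\nu(p)$ solves a real linear differential equation with constant coefficients and order at most two. Its characteristic roots are the logarithms of the eigenvalues of $D$, whose imaginary parts lie in $(-\frac\pi2,\frac\pi2)$. A nonzero solution thus has at most one zero in $[0,2]$, counted with multiplicity.

## 5. Conclusion

At a simple zero eigenvalue of the average, periodic scalar fast inputs are governed by the bracket $\beta_2$, whereas non-periodic ones have access to all the brackets $\beta_\nu$ with $0<\nu<2$. Whenever $\beta^\star=\min_\nu\max_p\beta_\nu(p)$ is nonzero, its sign decides whether one input with zero general average stabilizes the system at all high speeds. When it is negative, quasi-periodic switching suffices, and a jumping slow input of small total variation per unit time is tolerated.

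We have not treated the case $\beta^\star=0$, vector-valued fast inputs, or a pair of imaginary eigenvalues, where parametric resonance enters. We also do not claim that the bound on $\mu$ in Theorem 3 is optimal.
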